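# Listing the Stationary Points of Indefinite SVMs: Polynomial Time for Bounded Kernels, Fixed Regularization and Bounded Margin Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

With an indefinite kernel, the dual problem of the support vector machine (SVM) is NP-hard and can have exponentially many local optima. We show that for bounded kernels both difficulties are controlled by the density of the data at the margin, regardless of the signature of the pseudo-Euclidean feature space. For $n$ i.i.d. examples and penalty $C=O(1/n)$, a randomized polynomial-time algorithm lists, with high probability, all stationary points whose margin density is below a given constant. If the global optimum has this property, it is found exactly. For arbitrary training data, independent logistic noise of width $\sigma$ in the margin targets replaces the density condition. In this model we determine the worst-case expected number of stationary points. For kernels bounded by one it is $(n/\Lambda^2)^{\Theta(\Lambda^2)}$, where $\Lambda=Cn/\sigma$ ranges from a large constant to a small multiple of $\sqrt n$.

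**Keywords:** support vector machine, indefinite kernel, global optimization, local optima, smoothed analysis

## 1 Introduction

Many similarity measures used in pattern recognition are not conditionally positive definite (cpd). Haasdonk [9] explained what an SVM does with such a kernel: it seeks closest points of reduced convex hulls in a pseudo-Euclidean space $\mathbb R^{(p,q)}$. He also exhibited problems with $2^q$ local optima, suggested that this number may be well behaved under suitable assumptions, and proposed its further study.

In practice one accepts the stationary point returned by a local solver [13], or one passes to a convex substitute [15]. Worst-case theory supports this caution. Quadratic programming is NP-hard already with one negative eigenvalue [19]. The approximation algorithms of [6, 21] are polynomial only for fixed $q$, whereas $q$ can be proportional to the sample size. Sampling schemes for dense problems [1, 8] need no bound on $q$, but they are polynomial only for fixed additive accuracy.

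Exact results are available in other models, such as stable dense cut problems [3] and quadratic programs with random matrix entries [5]. The smoothed analysis of [2] gives polynomial time for binary problems that have pseudo-polynomial algorithms. Statistical landscape theory [16] describes smooth finite-dimensional risks with nondegenerate critical points, and its conclusions can fail for nonsmooth risks [23]. To our knowledge, no earlier result gives polynomial bounds on exact training, or on the number of solutions, for SVMs with a general bounded kernel.

We obtain such bounds when $C=O(1/n)$, which corresponds to a fixed regularization parameter, and the data have bounded density at the margin. The kernel need not be continuous or have a decaying spectrum, and the solutions need not be isolated. The algorithm combines the sample-and-guess principle of [1, 8] with recursion on the undecided variables, as in [11]. There are two new points. First, every halving of the undecided band costs only a constant factor, down to a band with $O(\log n)$ points. Second, the algorithm itself yields the covering numbers needed to show that these bands are sparsely populated.

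Section 2 fixes the notation, and Section 3 presents the algorithm for given data. Section 4 contains the main result, for i.i.d. data. Section 5 treats arbitrary data with random targets and gives matching bounds on the number of solutions. Section 6 discusses the assumptions, and Section 7 concludes. The proofs are in the appendix.

## 2 Notation

Throughout, $n\ge2$, logarithms are natural unless a base is shown, and constants in $O(\cdot)$ are absolute. The unit vectors are $\mathbf e_i$, and $\|\cdot\|_F$ is the Frobenius norm.

### 2.1 SVM

Let $k$ be a symmetric measurable function on $\mathcal X^2$ with $|k|\le1$. Any other bound can be absorbed into $C$. An *example* is a triple $\xi=(x,y,m)$ with pattern $x$, label $y=\pm1$ and *target* $m\in\mathbb R$. With $Q_{ij}=y_iy_jk(x_i,x_j)$, the problem (SVM-DU) is

$$\max_{\boldsymbol\alpha}\ \sum_i m_i\alpha_i-\tfrac12\boldsymbol\alpha^T\mathbf Q\boldsymbol\alpha\qquad\text{s.t.}\quad 0\le\alpha_i\le C,\quad \sum_i y_i\alpha_i=0 .$$

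The ordinary SVM has $m_i=1$ for all $i$. The decision function is $f=\sum_i\alpha_iy_ik(x_i,\cdot)+b$. We suppose that both labels occur, since otherwise only $\boldsymbol\alpha=\mathbf 0$ is feasible.

We use the rescaled *pair* $(\mathbf a,\beta)=(\boldsymbol\alpha,b)/C$ and the *residuals*

$$t(f,\xi)=\frac{yf(x)-m}{C},\qquad t_i=t_i(\mathbf a,\beta)=t(f,\xi_i)=(\mathbf Q\mathbf a)_i+y_i\beta-\frac{m_i}{C}.$$

These are defined for all $(\mathbf a,\beta)\in\mathbb R^{n+1}$. Distances between pairs are taken in the $\ell_1$ norm, so every residual is a 1-Lipschitz function of the pair.

A feasible $\boldsymbol\alpha$ is stationary if and only if, for some $\beta$,

$$t_i>0\Rightarrow a_i=0,\qquad t_i<0\Rightarrow a_i=1. \tag{1}$$

We then call $(\mathbf a,\beta)$ a *stationary pair*.

### 2.2 Cells

Stationary points need not be isolated, so we list them in groups. A partition $(B,F,Z)$ of the indices defines a *cell*. It is the polyhedron of feasible pairs with

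$$a_i=1,\ t_i\le0\ \text{ on }B,\qquad t_i=0\ \text{ on }F,\qquad a_i=0,\ t_i\ge0\ \text{ on }Z.$$

Every point of a cell is stationary, and every stationary pair lies in the cell given by the signs of its residuals.

The objective has partial derivatives $-Ct_i+y_ib$, so it is constant on each cell. Hence a cell contains at most one strict local optimum $\boldsymbol\alpha$. One linear program decides whether a cell is empty and otherwise returns a point of it.

To *list* a set of stationary pairs means to output nonempty cells which cover it. If the set contains a global optimum, comparing the values of the cells gives an exact global optimum. *Time* counts arithmetic operations, random draws, and linear programs with $O(n)$ variables and constraints.

## 3 Search by Halving the Margin Band

In this section the data are fixed. Let $L\ge2$ and $s_0\ge1$. A pair with $\mathbf a\in[0,1]^n$ is called *$(L,s_0)$-spread* if

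$$t_i>s_0\Rightarrow a_i=0,\qquad t_i<-s_0\Rightarrow a_i=1, \tag{2}$$

$$\#\{i:|t_i|\le r\}\le Lr\qquad\text{for all }r\ge s_0. \tag{3}$$

The equality constraint is not required here.

Approximate residuals determine all coefficients outside a band around the margin. By (3), the total influence of the remaining coefficients is proportional to the width of the band. Estimating this influence to constant relative accuracy therefore halves the band.

Put

$$G=L\bigl(1+2\lceil\log_2(195L)\rceil\bigr),\qquad T=\lceil192G^2\rceil .$$

A *state at scale $s$* is a guess $(\hat{\mathbf t},\hat\beta)$ for the residuals and the offset. It determines

$$\hat a_i=\mathbb 1[\hat t_i<0],\quad w_i=\max(|\hat t_i|,s),\quad U=\{i:|\hat t_i|\le130Ls\},\quad W=\sum_{i\in U}\frac1{w_i}.$$

**Halving procedure.** The inputs are $L$, $s_0$ and an initial offset $\beta_0$. Start at the smallest scale $2^ls_0\ge4n$, $l\ge0$, with $\hat\beta=\beta_0$ and $\hat{\mathbf t}=\mathbf t(\mathbf 0,\beta_0)$. Until scale $s_0$ is reached, pass from scale $2s$ to scale $s$ as follows.

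1. Draw $i_1,\dots,i_T\in U$ independently with probabilities $\pi_i=1/(Ww_i)$. Draw $\epsilon_1,\dots,\epsilon_T$ independently and uniformly from $\{-1,0,1\}$. Put $\hat{\mathbf v}=T^{-1}\sum_l\epsilon_l\mathbf e_{i_l}/\pi_{i_l}$, or $\hat{\mathbf v}=\mathbf 0$ if $U$ is empty.
2. Draw $\hat\beta'$ uniformly from the nine values $\hat\beta+js/2$, $j=-4,\dots,4$.
3. The new state is $\bigl(\mathbf t(\hat{\mathbf a}+\hat{\mathbf v},\hat\beta'),\hat\beta'\bigr)$.

**Lemma 1 (Halving).** *Fix an $(L,s_0)$-spread pair with $|\beta-\beta_0|\le3n$. With probability at least*

$$\delta:=(18\cdot3^T)^{-\log_2(8n)}=n^{-O(L^2\log^2L)},$$

*the final state satisfies*

$$\|\mathbf a-\hat{\mathbf a}\|_1\le4Ls_0,\qquad|\beta-\hat\beta|\le s_0,\qquad\|\mathbf t-\hat{\mathbf t}\|_\infty\le65Ls_0 .$$

The remaining errors are few and lie in a known band, so they can be enumerated.

**Proposition 2 (Listing Spread Solutions).** *There is a randomized algorithm with running time $n^{O(L^2\log^2L)}L^{O(Ls_0)}$ which, with probability at least $1-e^{-n}$, lists all $(L,s_0)$-spread stationary pairs with $|\beta-\beta_0|\le3n$.*

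This time is polynomial for constant $L$ and $s_0=O(\log n)$. It remains to show that such values occur.

## 4 Independent Training Data

Let the examples be i.i.d. with distribution $P$. We call $f$, and a pair defining it, *$M$-regular* if a fresh example satisfies

$$P\bigl(|yf(x)-m|\le\varepsilon\bigr)\le M\varepsilon\qquad\text{for all }\varepsilon>0. \tag{4}$$

For a function chosen in advance, (4) gives (3) by a binomial estimate. A stationary point, however, depends on the sample and may draw training points towards its own margin. We need (3) simultaneously for all regular stationary points, in bands of width of order $(\log n)/n$.

**Theorem 3 (Polynomial Listing).** *Let $k$ be any symmetric measurable kernel with $|k|\le1$. Let $P$ be any distribution with targets in $[0,2]$, in particular with $m\equiv1$. Let $C=c/n$ with $c\ge1$, let $M>0$, and put $\Lambda=\max(2,cM)$.*

*There is a randomized algorithm, given the sample, $c$ and $M$, which runs in time*

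$$n^{O(\Lambda^3\log^3\Lambda)}$$

*and lists all $M$-regular stationary pairs of (SVM-DU) with probability at least $1-2/n$. On this event the same bound holds for the number of $M$-regular strict local optima. If some global optimum is $M$-regular, an exact global optimum is obtained.*

Smaller values of $C$ are covered by replacing $(C,k)$ with $(1/n,Cn\,k)$, which changes neither $\mathbf a$ nor $f$.

We give three situations in which (4) can be verified. For the second one, with $m\equiv1$, a *population solution* is a function

$$f=c\int a(x,y)\,y\,k(x,\cdot)\,dP+b,$$

where $0\le a\le1$, $\int ay\,dP=0$, $a=1$ on $\{yf<1\}$ and $a=0$ on $\{yf>1\}$.

**Corollary 4 (Sufficient Conditions).** *In the setting of Theorem 3, fix $c$.*

*i) Let $m\equiv1$, let $k$ be the inner product on $\mathcal X\subset\mathbb R^{(p,q)}$, and let both class distributions be log-concave. Fix $v>0$. All stationary pairs whose $f$ has standard deviation at least $v$ on each class are listed in polynomial time, with probability at least $1-2/n$. The bound does not depend on $p$ or $q$.*

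*ii) Let $m\equiv1$, $\mathcal X=[0,1]^d$ and $k\in C^1$. Let $x$ have a bounded density and let both labels have positive probability. Suppose that every population solution has $\nabla f\ne0$ on $\{|f|=1\}$. Then all stationary pairs are listed, and an exact global optimum is found, in polynomial time with probability tending to one.*

*iii) The conclusion of ii) holds for every kernel with $|k|\le1$ and every distribution of $(x,y)$, if $m$ is independent of $(x,y)$ and has a bounded density on $[0,2]$.*

Part ii) needs no nondegenerate Hessian, and the population solutions may form a continuum.

## 5 Number of Solutions under Random Targets

Now let the patterns and labels be arbitrary, and randomize only the targets:

$$m_i=1+\sigma\zeta_i,\qquad\zeta_i\text{ independent with distribution function }\psi(z)=\frac1{1+e^{-z}}. \tag{5}$$

The expected hinge loss of an example then exceeds its ordinary hinge loss by at most $\sigma\log2$.

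**Theorem 5 (Number of Stationary Points).** *Let the targets follow (5).*

*i) Suppose $2\le\Lambda\le\sqrt n$ and $Cn/\sigma\le\Lambda$. For all patterns and labels and every kernel with $|k|\le1$, the expected number of stationary points is at most*

$$(2n/\Lambda^2)^{O(\Lambda^2)}.$$

*With probability at least $1-2/n$, all of them, including the global optimum, are found in time $n^{O(\Lambda^2\log^2\Lambda)}$.*

*ii) There is an absolute constant $K$ with the following property. If $Cn\ge32$ and $\Lambda=Cn/\sigma$ satisfies $K\le\Lambda\le\sqrt n/K$, then for some patterns, labels and kernel with $|k|\le1$, the expected number of strict local optima is at least*

$$(n/\Lambda^2)^{\Lambda^2/K}.$$

For fixed $\sigma$, the expected number is thus polynomial if $C=O(1/n)$ and subexponential if $C=o(n^{-1/2})$. It can be exponential when $C$ is of order $n^{-1/2}$.

## 6 Scope of the Results

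**Need for a margin assumption.** The conditions $|k|\le1$ and $C=1/n$ alone leave the problem NP-hard. Take the vertices of a graph as positive examples, with kernel matrix equal to the identity plus the adjacency matrix. Add one negative example whose kernel values all vanish. By the Motzkin–Straus theorem [17], the minimum of this quadratic form on the simplex is $1/\iota$, where $\iota$ is the independence number. The optimal value of (SVM-DU) is therefore $2C-C^2/(2\iota)$.

**Number of negative eigenvalues.** None of the upper bounds involves $q$. The quantity that governs them is $Cn$ times the margin density.

**Excluded solutions.** Theorem 3 does not cover solutions that put positive probability exactly on the margin, such as $f\equiv1$ for the ordinary SVM. It also does not certify that the global optimum is regular. Corollary 4 ii), iii) and Theorem 5 cover all stationary points.

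**Size of the bounds.** The exponents are large, so the results concern complexity rather than practical training. For constant $C$, $M$ and $\sigma$ they do not improve on exhaustive search. Theorem 5 ii) bounds the expected number of solutions from below. It does not exclude a faster method for finding only the best one.

## 7 Conclusion

For bounded kernels and fixed regularization, i.i.d. data give, with high probability, only polynomially many cells of stationary points with bounded margin density. These can be listed in polynomial time in every signature. Under the conditions of Corollary 4 ii), this solves the ordinary indefinite SVM exactly. With logistic targets no assumption on the data is needed, and the worst-case expected number of solutions is determined up to a constant factor in the exponent. Whether the global optimum can be found in time $g(\Lambda)\,n^{O(1)}$ for some function $g$ remains open.

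## A Proofs

**Proof of Lemma 1 (Halving).** Call a state at scale $s$ *good* if

$$|\hat\beta-\beta|\le s,\quad\|\hat{\mathbf t}-\mathbf t\|_\infty\le65Ls,\quad\sum_i|a_i-\hat a_i|w_i\le4Ls^2,\quad W\le3G. \tag{6}$$

The initial state has $|\hat\beta-\beta|\le s$ and $\|\hat{\mathbf t}-\mathbf t\|_\infty\le4n\le s$. By (2), $a_i\ne\hat a_i$ then implies $w_i\le2s$. Also $W\le n/s$. So the initial state is good.

A good state at scale $s_0$ has the asserted properties, and there are at most $\log_2(8n)$ steps. It suffices to show that a good state at scale $2s$ leads to a good state at scale $s$ with probability at least $3^{-T}/18$.

Put $\mathbf v=\mathbf a-\hat{\mathbf a}$. By (2) and (6), $\mathbf v$ vanishes outside $U$, and

$$\sum_i|v_i|w_i\le16Ls^2,\qquad\|\mathbf v\|_1\le8Ls.$$

With probability at least $1/9$ we have $|\hat\beta'-\beta|\le s/4$. We condition on this event.

Consider an ideal experiment in which $\epsilon_l=\operatorname{sign}v_{i_l}$ with probability $|v_{i_l}|$, and $\epsilon_l=0$ otherwise. The actual probability of any event is at least $3^{-T}$ times its ideal probability. We show that the ideal experiment succeeds with probability at least $1/2$.

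In the ideal experiment $\mathbb E\hat{\mathbf v}=\mathbf v$. Hence $\mathbf z=\mathbf Q(\hat{\mathbf v}-\mathbf v)$ satisfies

$$\mathbb E\|\mathbf z\|_\infty\le2\|\mathbf v\|_1\le16Ls,\qquad \mathbb Ez_i^2\le\frac WT\sum_j|v_j|w_j\le\frac{Ls^2}{4G}.$$

Let $g_i=\max(|t_i|,s)$ and $I=\{i:|t_i|\le195Ls\}$. Applying (3) on dyadic shells gives $\sum_{i\in I}1/g_i\le G$. By Markov's inequality, with probability at least $1/2$ both

$$\|\mathbf z\|_\infty\le64Ls\qquad\text{and}\qquad\sum_{i\in I}z_i^2/g_i\le Ls^2 \tag{7}$$

hold. We deduce (6) for the new, primed state. Since $|\hat t_i'-t_i-z_i|\le s/4$, the first two conditions are immediate.

For the third condition there are two cases.

- At most $Ls$ indices have $|t_i|\le s$. For them, $w_i'\le\frac54s+|z_i|\le2s+z_i^2/g_i$.
- Suppose $|t_i|>s$ and $\hat a_i'\ne a_i$. Then $t_i\hat t_i'\le0$, so $i\in I$ and $|z_i|\ge|\hat t_i'|+\frac34|t_i|$. Thus $w_i'\le\frac43|z_i|\le2z_i^2/g_i$.

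Summing and using (7) gives the bound $4Ls^2$.

For the fourth condition note that $U'\subset I$. If $|z_i|\le g_i/4$, then $w_i'\ge g_i/2$. Otherwise $1/w_i'\le1/s\le16z_i^2/(g_is^2)$. Therefore $W'\le2G+16L\le3G$. □

**Proof of Proposition 2 (Listing Spread Solutions).** Suppose that a run succeeds, in the sense of Lemma 1, for a given spread stationary pair. Then $|U|\le195L^2s_0$ by (3).

Predict $t_i<0$ where $\hat a_i=1$, and $t_i>0$ elsewhere. The prediction is correct outside $U$. It fails for at most $Ls_0$ indices with $|t_i|\le s_0$, and for at most $\|\mathbf a-\hat{\mathbf a}\|_1\le4Ls_0$ others.

After each run with $|U|\le195L^2s_0$, test all cells whose signs differ from the prediction in at most $5Ls_0$ places of $U$. There are at most $(78eL)^{5Ls_0}$ such cells.

Perform $\lceil3n/\delta\rceil$ independent runs. The sign vector of a given spread stationary pair is missed with probability at most $e^{-3n}$. A union bound over the $3^n$ sign vectors finishes the proof. □

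**Proof of Theorem 3 (Polynomial Listing).** If $|b|>2+c$, then (1) forces $a_i=0$ on one class and $a_i=1$ on the other, which is infeasible. So stationary pairs have $|\beta|\le3n$, and we use $\beta_0=0$.

Put $L=240\Lambda$, take $\delta$ from Lemma 1, and set

$$T'=\lceil900L^2\log(400L)\rceil,\quad N=(2n+3)^{T'}/\delta,\quad j=\lceil\log(Nn^3)\rceil,\quad s_0=2j.$$

Then $s_0=O(L^2\log^2L\,\log n)$. By Proposition 2 it suffices to show that, with probability at least $1-n^{-2}$, every $M$-regular stationary pair is $(L,s_0)$-spread.

*Step 1: approximate solutions.* For an index set $J$, let $\mathcal A_J(s)$ consist of the pairs with the following properties:

- $\mathbf a\in[0,1]^n$ vanishes on $J$, and $|\beta|\le3n$;
- (2) holds with $s$ in place of $s_0$ for all $i\notin J$;
- $nP(|t(f,\xi)|\le r)\le\Lambda(r+s)$ for all $r\ge0$.

This set increases with $s$ and depends only on the examples outside $J$. Write $\mathcal A=\mathcal A_\emptyset$. Every $M$-regular stationary pair lies in $\mathcal A(0)$.

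For $s=2^ls_0$, let $E_s$ be the event that every pair in $\mathcal A(s)$ has at most $Ls$ indices with $|t_i|\le2s$. It always holds if $s\ge n$. If $E_{s'}$ holds at all scales $s'\ge s$, then every pair in $\mathcal A(s)$ is $(L,s)$-spread.

There are at most $n$ scales below $n$. So it remains to fix $s<n$ and to bound by $n^{-3}$ the probability that $s$ is the largest scale at which $E_s$ fails. Call this event $E^*$. Probabilities refer to the completed product measure, for which events quantified over pairs are measurable.

*Step 2: small covers.* On $E^*$, all pairs in $\mathcal A(2s)$ are $(L,2s)$-spread. Run the halving procedure down to scale $2s$. By Lemma 1, its output $(\hat{\mathbf a},\hat\beta)$ lies within distance $10Ls$ of any given pair of $\mathcal A(2s)$ with probability at least $\delta$. Hence a subset of $\mathcal A(2s)$ with mutual distances above $20Ls$ has at most $1/\delta$ elements. It follows that $\mathcal A(2s)$ is covered by at most $1/\delta$ balls of radius $D=21Ls$ with rational centres.

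Let $|J|=j$. A pair in $\mathcal A_J(s+j)$ becomes a pair in $\mathcal A(s+2j)\subset\mathcal A(2s)$ if we set $a_i=\mathbb 1[t_i<0]$ for $i\in J$. Indeed, this changes every residual by at most $j$. Setting the $J$-coordinates of the centres to zero, we obtain on $E^*$:

$$\mathcal A_J(s+j)\text{ is covered by at most }1/\delta\text{ balls of radius }D\text{ with rational centres vanishing on }J. \tag{8}$$

Statement (8) depends only on the examples outside $J$. Whenever it holds, choose the first such cover in a fixed enumeration.

*Step 3: bad sets.* Let $\mathcal E_J\subset\mathbb R^{n+1}$ consist of zero and the signed unit vectors of the coordinates outside $J$, including the offset coordinate. Consider the pairs

$$\text{centre}+\frac D{T'}(\mathbf u_1+\dots+\mathbf u_{T'}),\qquad\mathbf u_l\in\mathcal E_J. \tag{9}$$

Let $\mathcal H_J$ be the set of their decision functions $g$ which satisfy

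$$nP(|t(g,\xi)|\le4s)\le8\Lambda s,\qquad nP(|t(g,\xi)|\le3D)\le6\Lambda D. \tag{10}$$

If (8) fails, put $\mathcal H_J=\emptyset$. Then $|\mathcal H_J|\le N$, and $\mathcal H_J$ is independent of the examples in $J$.

Call $J$ *bad* if some $g\in\mathcal H_J$ has $|t(g,\xi_i)|\le3D$ for all $i\in J$, and $|t(g,\xi_i)|\le4s$ for all but at most $j/L$ of them. A union bound over $g$ and over the exceptional subset gives

$$\Pr(J\text{ is bad})\le N\,2^j\Bigl(\frac{8\Lambda s}n\Bigr)^j(16L)^{j/L}\le N\Bigl(\frac{32\Lambda s}n\Bigr)^j. \tag{11}$$

*Step 4: a crowded margin produces many bad sets.* On $E^*$, some pair in $\mathcal A(s)$ has a set $V$ of more than $Ls$ indices with $|t_i|\le2s$. We claim that every $J\subset V$ of size $j$ is bad.

Set the coefficients in $J$ to zero. The resulting pair lies in $\mathcal A_J(s+j)$. Its function $f'$ satisfies $|t(f',\xi_i)|\le3s$ for $i\in J$.

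We use Maurey's sampling argument [20]. By (8), the pair equals a centre plus $D\,\mathbb E\mathbf u$ for some random $\mathbf u\in\mathcal E_J$. Insert independent copies of $\mathbf u$ into (9), and let $g$ be the resulting function. The error $e(\xi)=|t(g,\xi)-t(f',\xi)|$ never exceeds $2D$. By Hoeffding's inequality, for each $\xi$ it exceeds $s$ with probability at most

$$2\exp\bigl(-T's^2/(2D^2)\bigr)\le1/(200L).$$

The bound $e\le2D$ gives the second inequality of (10), and it gives $|t(g,\xi_i)|\le3D$ on $J$. Further,

$$nP(|t(g,\xi)|\le4s)\le7\Lambda s+nP\bigl(|t(f',\xi)|\le4s+2D,\ e(\xi)>s\bigr).$$

The last term has expectation at most $\Lambda(6s+2D)/(200L)\le\Lambda s/4$. So it is at most $\Lambda s$ with probability at least $3/4$. The probability that $e(\xi_i)>s$ for more than $j/L$ indices of $J$ is at most $1/200$. Hence some realization of $g$ shows that $J$ is bad.

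Thus on $E^*$ there are at least $(Ls/j)^j$ bad sets. By (11), their expected number is at most $N(32e\Lambda s/j)^j$. Markov's inequality yields

$$\Pr(E^*)\le N(32e\Lambda/L)^j\le Ne^{-j}\le n^{-3}.\qquad\square$$

**Proof of Corollary 4 (Sufficient Conditions).** i) The function $f$ is affine, so its distribution on each class is log-concave. A log-concave density on $\mathbb R$ with standard deviation at least $v$ is bounded by $1/v$ [14]. Hence (4) holds with $M=2/v$.

ii) Let $P_n\to P$ weakly, and let $f_n$ be a solution for $P_n$ with weights $a_n$. For large $n$ both labels have positive mass, so the offsets are bounded as in the preceding proof. Along a subsequence the offsets converge, and $a_nP_n$ converges weakly to a measure $aP$ with $0\le a\le1$.

Since $k\in C^1$, the functions $f_n$ converge in $C^1$ to the function $f$ defined by these limits. The equality constraint passes to the limit. On compact subsets of $\{yf>1\}$ we eventually have $a_n=0$, and on compact subsets of $\{yf<1\}$ we eventually have $a_n=1$. So $f$ is a population solution.

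Taking $P_n=P$ shows that the set $\mathcal S$ of population solutions is compact in $C^1$. Taking the empirical measures shows that, almost surely, any neighbourhood of $\mathcal S$ eventually contains the decision functions of all stationary pairs.

Fix $f\in\mathcal S$. There are $\gamma>0$ and a finite cover of $\mathcal X$ by cubes such that, on each cube, either $\bigl||f|-1\bigr|\ge\gamma$ or one fixed partial derivative has modulus at least $\gamma$. This persists with $\gamma/2$ in a $C^1$ neighbourhood of $f$. Integration along the corresponding coordinates gives (4) with one constant on that neighbourhood. By compactness, one constant $M$ serves for a neighbourhood of $\mathcal S$, and Theorem 3 applies.

iii) If the density of $m$ is at most $M/2$, then (4) holds for every $f$. □

For Theorem 5 we need an auxiliary bound. Its proof separates the large eigenvalues from the rest, as in work on Ising models [10, 12]. The rest is treated by the standard proof of the Hanson–Wright inequality [22].

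**Lemma 6 (Self-Consistent Configurations).** *Let $2\le\Lambda\le\sqrt n$. Let $\mathbf A$ be a symmetric matrix of order $n'\le n$ with $|A_{ij}|\le\Lambda/n$. Put $\mathcal L(\mathbf a,\mathbf h)=\prod_i\psi(h_i)^{a_i}(1-\psi(h_i))^{1-a_i}$. Then, for every $\mathbf h_0$,*

$$\sum_{\mathbf a\in\{0,1\}^{n'}}\mathcal L(\mathbf a,\mathbf h_0+\mathbf A\mathbf a)\le\mathcal Z:=(6\sqrt n/\Lambda)^{16\Lambda^2}e^{12\Lambda^2}.$$

*Proof.* We have $\|\mathbf A\|_F\le\Lambda$. Let $\boldsymbol\Pi$ be the projection onto the eigenvectors whose eigenvalues $\lambda_l$ satisfy $|\lambda_l|>1/4$. There are at most $16\Lambda^2$ of these.

The vectors $\mathbf A\boldsymbol\Pi\mathbf a$ lie in an ellipsoid with semi-axes $|\lambda_l|\sqrt n\ge\Lambda/4$. By comparison of volumes, this ellipsoid has a Euclidean $\Lambda$-net of size at most

$$\prod_l\frac{6|\lambda_l|\sqrt n}\Lambda\le(6\sqrt n/\Lambda)^{16\Lambda^2}e^{\Lambda^2}. \tag{12}$$

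Fix a net point $\mathbf g$, and put $\mathbf R=\mathbf A-\mathbf A\boldsymbol\Pi$. By Brouwer's theorem there is $\boldsymbol\mu$ with $\mu_i=\psi(h_i^*)$, where $\mathbf h^*=\mathbf h_0+\mathbf g+\mathbf R\boldsymbol\mu$. Write $\mathbf X=\mathbf a-\boldsymbol\mu$. Concavity of $\log\mathcal L$ in $\mathbf h$ gives

$$\mathcal L(\mathbf a,\mathbf h)\le\mathcal L(\mathbf a,\mathbf h^*)\exp\bigl(\mathbf X^T(\mathbf h-\mathbf h^*)\bigr).$$

If $\mathbf h=\mathbf h_0+\mathbf A\mathbf a$ and $\|\mathbf A\boldsymbol\Pi\mathbf a-\mathbf g\|_2\le\Lambda$, the exponent is at most

$$\mathbf X^T\mathbf R\mathbf X+\Lambda\|\boldsymbol\Pi\mathbf X\|_2\le\Lambda^2+\mathbf X^T\mathbf R'\mathbf X,\qquad\mathbf R'=\mathbf R+\tfrac14\boldsymbol\Pi .$$

So the vectors $\mathbf a$ assigned to $\mathbf g$ contribute at most $e^{\Lambda^2}\,\mathbb E\exp(\mathbf X^T\mathbf R'\mathbf X)$, where the $a_i$ are now independent Bernoulli variables with means $\mu_i$.

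The matrix $\mathbf R'$ has operator norm at most $1/4$ and Frobenius norm at most $\Lambda$. The nuclear norm of $\mathbf A-\mathbf R'$ is at most $\sum_l2|\lambda_l|\le8\Lambda^2$. Hence $\sum_i|R'_{ii}|\le\Lambda+8\Lambda^2$, which bounds the diagonal part of the quadratic form.

The off-diagonal part $\mathbf R_0$ has operator norm at most $1/2$. We use the decoupling inequality [22, Theorem 6.1.1]. It states that, for independent centred coordinates and a matrix with zero diagonal,

$$\mathbb E\exp(\mathbf X^T\mathbf R_0\mathbf X)\le\mathbb E\exp(4\mathbf X^T\mathbf R_0\mathbf X'),$$

where $\mathbf X'$ is an independent copy of $\mathbf X$. By Hoeffding's lemma, the right side does not decrease if $\mathbf X$ and $\mathbf X'$ are replaced in turn by independent $N(\mathbf 0,\mathbf I/4)$ vectors. It is therefore at most

$$\det(\mathbf I-\mathbf R_0^2)^{-1/2}\le e^{\|\mathbf R_0\|_F^2}\le e^{\Lambda^2}.$$

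Multiplying these bounds by (12) proves the lemma. □

**Proof of Theorem 5 (Number of Stationary Points).** i) Call a stationary pair *anchored* if $F=\{i:t_i=0\}$ is nonempty. Every stationary point belongs to an anchored pair, obtained by moving $\beta$ until a residual vanishes. Put

$$\theta=C/\sigma\le\Lambda/n,\qquad h_i=1/\sigma-\theta\bigl((\mathbf Q\mathbf a)_i+y_i\beta\bigr),$$

so that $t_i=-(h_i+\zeta_i)/\theta$.

*Counting.* Fix a sign pattern $(B,F,Z)$ with $|F|=d\ge1$, and an index $i_0\in F$. The equality constraint determines $a_{i_0}$ from the other coefficients. The remaining $d$ variables $(\mathbf a_{F\setminus i_0},\beta)$ are mapped affinely to $\mathbf h_F$. By Hadamard's inequality, the Jacobian has modulus

$$\theta^d\left|\det\begin{pmatrix}\mathbf Q_{FF}&\mathbf y_F\\ \mathbf y_F^T&0\end{pmatrix}\right|\le\theta^d(d+1)^{(d+1)/2}.$$

If it vanishes, the equation $\mathbf h_F=-\boldsymbol\zeta_F$ almost surely has no solution. Otherwise the solution is unique. By a change of variables, the probability that it is a stationary pair with the given signs is the modulus of the Jacobian times

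$$\int\prod_{i\in F}\psi'(h_i)\;\mathcal L(\mathbf a_{F^c},\mathbf h_{F^c})\;d\mathbf a_{F\setminus i_0}\,d\beta,$$

where the integral extends over $\mathbf a_F\in[0,1]^F$.

We sum over $B$ under the integral. Given $\mathbf a_{F\setminus i_0}$, the value $a_{i_0}$ is determined modulo one, so it has at most two possibilities. For each of them, Lemma 6 bounds the sum of the factors $\mathcal L$ by $\mathcal Z$. Moreover $\psi'\le1$, and

$$\psi'(h_{i_0})\le e^\Lambda\exp\bigl(-|1/\sigma-\theta y_{i_0}\beta|\bigr),$$

whose integral over $\beta$ is $2e^\Lambda/\theta$. So the number $N_d$ of anchored pairs with $|F|=d$ satisfies

$$\mathbb EN_d\le\binom nd\theta^{d-1}(d+1)^{(d+1)/2}\,4e^\Lambda\mathcal Z\le4ne^\Lambda\mathcal Z\,\bigl(6\Lambda/\sqrt d\bigr)^d. \tag{13}$$

The last factor is at most $2^{-d}$ for $d\ge144\Lambda^2$, and its sum over $d$ is $e^{O(\Lambda^2)}$. Since also $n\le(2n/\Lambda^2)^{O(\Lambda^2)}$, the bound on the expected number follows.

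*Listing.* Condition on $\boldsymbol\zeta_F$ and on the event that the pattern occurs. The remaining $\zeta_i$ are independent logistic variables, each restricted to a half-line. Because $\psi'=\psi(1-\psi)$, their conditional densities are at most one. So each $i\notin F$ has $|t_i|\le2s$ with probability at most $2\theta s$. By Chernoff's bound, more than $12\Lambda s$ of these events occur with probability at most $2^{-12\Lambda s}$.

Put $s_0=K'\Lambda\log n$ with a large absolute constant $K'$. An anchored pair is $(13\Lambda,s_0)$-spread unless $d>\Lambda s_0$ or this excess occurs at some scale $s=2^ls_0$. By (13), the expected number of anchored pairs that are not spread is at most

$$n^{O(\Lambda^2)}\,2^{-\Lambda s_0}\le n^{-2}.$$

If $t_i=0$, then $|\beta-y_im_i/C|\le n$. We apply Proposition 2 with $L=13\Lambda$ and each of the $n$ values $\beta_0=y_im_i/C$. The total time is $n^{O(\Lambda^2\log^2\Lambda)}$, and the failure probability is at most $n^{-2}+ne^{-n}\le2/n$.

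ii) *Construction.* Let $r=4^l$ be the largest power of four with $\sqrt r\le\Lambda/64$, and let $\ell=2\lfloor n/(4r)\rfloor$. Both $r$ and $\ell$ are large if $K$ is large. We have $n/4\le r\ell\le n/2$, $r\ge2^{-14}\Lambda^2$ and $\ell\ge n/\Lambda^2$.

Let $\mathbf H$ be the $l$-th Kronecker power of $\frac12\mathbf 1_4\mathbf 1_4^T-\mathbf I_4$. It is symmetric and orthogonal, with entries $\pm r^{-1/2}$ and trace $(-2)^l$, and it satisfies $\mathbf H\mathbf 1=\mathbf 1$. Hence

$$\mathcal W=\{\mathbf w:\mathbf H\mathbf w=\mathbf w,\ \mathbf 1^T\mathbf w=0\}$$

has dimension at least $r/4$.

Take $r$ blocks of $\ell$ positive examples, and let the other examples be negative. The kernel vanishes if one argument is a negative example. Between blocks $u$ and $v$ it equals $\kappa-\gamma H_{uv}$, where

$$\gamma=\frac{4n}{\Lambda\ell},\qquad\kappa=\frac\gamma r+\frac4{Cr\ell}.$$

Since $\gamma/\sqrt r\le1/4$ and $0\le\kappa\le3/4$, we have $|k|\le1$.

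*Probability of a solution.* Fix $b=-1$. Consider the vectors $\mathbf a\in\{0,1\}^n$ with exactly $r\ell/2$ ones in each class. Such a vector is a strict local optimum if (1) holds and no residual vanishes, because every feasible direction then has negative derivative.

The negative examples have $h_i=0$, and their number lies in $[r\ell,r\ell+4r)$. Summing the probability of (1) over their admissible coefficients gives a factor of at least $2^{-4r}/n$.

For the positive examples, let $S_u$ be the sum of $2a_i-1$ over block $u$. Then $\mathbf 1^T\mathbf S=0$, and substitution gives $h_i=2(\mathbf H\mathbf S)_u/\ell$ on block $u$. Using $\log\cosh z\le z^2/2$, the probability of (1) on all blocks is at least

$$2^{-r\ell}\exp\Bigl(\frac{\mathbf S^T\mathbf H\mathbf S}\ell-\frac{\|\mathbf S\|_2^2}{2\ell}\Bigr).$$

For even $S_u$ with $|S_u|\le\ell^{3/4}$, Stirling's formula gives

$$\binom{\ell}{(\ell+S_u)/2}\ge c_1\,2^\ell\ell^{-1/2}e^{-S_u^2/(2\ell)}$$

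with an absolute constant $c_1>0$. The coefficient vectors with a given such $\mathbf S$ therefore contribute at least

$$(c_1/\sqrt\ell)^r\exp\bigl((\mathbf S^T\mathbf H\mathbf S-\|\mathbf S\|_2^2)/\ell\bigr). \tag{14}$$

If $\mathbf S$ is within $2\sqrt\ell$ of $\mathcal W$ in the maximum norm, the exponential in (14) is at least $e^{-8r}$.

*Number of block sums.* By comparison of volumes, $\mathcal W$ contains at least $(\ell^{1/4}/8)^{r/4}$ points of maximum norm at most $\ell^{3/4}/2$ whose mutual distances in this norm exceed $4\sqrt\ell$. Round each of them to a vector of even integers with sum zero, changing every entry by at most two.

To the rounded vector add any vector of even integers in $[-\sqrt\ell,\sqrt\ell]$ with sum zero. Zero is the most frequent sum among vectors with such entries, so there are at least $(\sqrt\ell/2)^r/n$ choices. The resulting vectors $\mathbf S$ are distinct, lie within $2\sqrt\ell$ of $\mathcal W$, and satisfy $\|\mathbf S\|_\infty\le\ell^{3/4}$.

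Combining these counts with (14), the expected number of strict local optima is at least $c_2^{\,r}\,\ell^{r/16}/n^2$ with an absolute constant $c_2>0$. Since $n\le4r\ell$, for large $K$ this is at least

$$\ell^{r/32}\ge(n/\Lambda^2)^{\Lambda^2/K}.\qquad\square$$
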